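\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cR}{{\cal R}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\val}{\operatorname{val}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Monotone bargaining is Nash-solvable in time $(m+n)^{1+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be linearly ordered sets of $m$ and $n$ items.
Alice picks a non-decreasing map $x: A \to B$, Bob picks a non-decreasing map $y: B \to A$,
and the result is a {\em deal}, a pair $(a,b)$ with $x(a)=b$ and $y(b)=a$.
Gurvich and Koshevoy proved that, for arbitrary utilities on the $mn$ outcomes,
some pair $(x,y)$ is a Nash equilibrium under every rule of choosing among the deals.
They gave an algorithm for finding it, with a stated running time linear in $mn$.
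We find such an equilibrium deterministically in time $(m+n)^{1+o(1)}$,
assuming that two outcomes can be compared for a player in unit time.
No restriction is put on the utilities.
For $m=n$ the exponent drops from $2$ to $1$, which is best possible:
$\Omega(m+n)$ outcomes have to be inspected even in the zero-sum case.
In contrast, a deterministic algorithm for the lexicographically safe equilibria
of Gurvich and Naumova has to inspect $m(n-1)$ outcomes in the worst case.
\end{abstract}

\section{Introduction}
\subsection{Main results}

Alice owns the items $A=\{1,\dots,m\}$ and Bob owns the items $B=\{1,\dots,n\}$,
each set with its natural order. Put $N=m+n$.
We view the set of outcomes $O=A\times B$ as a table with rows $A$ and columns $B$,
and also call outcomes {\em cells}.
The strategies of the players are the non-decreasing maps $x:A\to B$ and $y:B\to A$.
Their graphs are
\[
C_x=\{(i,x(i)) \mid i\in A\},\qquad D_y=\{(y(j),j)\mid j\in B\}.
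\]
The cells of $G(x,y)=C_x\cap D_y$ are the {\em deals}.
There is always at least one, since the non-decreasing map $y\circ x$ of a finite chain has a fixed point.
A {\em game form} $g\in G$ selects a deal $g(x,y)\in G(x,y)$ for every pair of strategies.
Together with utilities $u=(u_A,u_B)$, where $u_A,u_B:O\to\mathbb R$,
it defines a game $(g,u)$ in which both players maximize.

Call $(x,y)$ a {\em simple equilibrium} if it has just one deal, and this deal
maximizes $u_B$ on $C_x$ and $u_A$ on $D_y$.
A deviation of Bob leads to a cell of $C_x$, and a deviation of Alice to a cell of $D_y$.
Hence a simple equilibrium is a Nash equilibrium (NE) of $(g,u)$ for all $g\in G$ at once.

This model is due to Gurvich and Koshevoy \cite{GK}.
They proved that $G$ is tight and deduced, by the criterion of \cite{Gur75,Gur88},
that a simple equilibrium exists for every $u$.
They also gave an algorithm for finding one, with a stated running time linear in $mn$.
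Later Gurvich and Naumova \cite{GN1,GN2} showed how to compute special simple equilibria,
the lexicographically safe ones, in polynomial time for tight game forms given by suitable oracles.
Monotone bargaining is one of their examples.
All these algorithms go through the outcomes in the order of a player's preference,
and so use the whole table. We show that most of it need not be looked at.

The utilities will be accessed only by asking one player to compare two outcomes.
Such a comparison takes unit time, as does an operation on indices. Logarithms are binary.

\begin{theorem}\label{main}
There is a deterministic algorithm that, for all $m,n$ and arbitrary utilities $u_A,u_B$,
finds a simple equilibrium in time
\[
N\cdot 2^{O(\sqrt{\log N\,\log\log N})}=(m+n)^{1+o(1)}.
\]
\end{theorem}

This is $o(mn)$ whenever $\min(m,n)\ge N^{\varepsilon}$ for a fixed $\varepsilon>0$.
For all $m$ and $n$ it is optimal up to the factor $N^{o(1)}$; see Proposition~\ref{lower}.
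We know of no earlier algorithm for these games that inspects $o(mn)$ outcomes, even in the zero-sum case.

The closest results of this kind concern strict saddle points of an $n\times n$ matrix.
These can be found in time $O(n\log n)$ \cite{BCFSSS}, $O(n\log^* n)$ \cite{DHJKW}, and indeed $O(n)$ \cite{Dal}.
The method of \cite{DHJKW} finds a number $t$ such that each row has an entry at least $t$
and each column has an entry at most $t$.
These entries need not form monotone graphs, so $t$ need not be the value of the zero-sum bargaining game.
That value is mentioned in passing in \cite{DHJKW}, as the one threshold
at which two staircase searches both succeed, but it is not computed there.

We use three known ideas. The first is the greedy test of \cite{GK},
in the form of the staircase walk used in \cite{DHJKW}.
The second is to locate an unknown threshold by calls to such a test, as in parametric search \cite{Meg}.
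The third is the gradual removal of outcomes that are bad for one of the players,
which underlies the proof of Nash-solvability in \cite[Section 3]{BG} and \cite[Section 3.3]{GK}.
What is new is the way the removal is steered.
It is run recursively on two smaller tables at opposite corners of the given one.
Whenever they give wrong advice, we gain a step in a binary search for the right corner tables,
or can discard many rows and columns.

Section~\ref{s-rect} treats subtables and computes their zero-sum values.
Section~\ref{s-tight} describes the removal of outcomes and the ways in which it makes a table smaller.
Theorem~\ref{main} is proved in Section~\ref{s-alg}, and Section~\ref{s-low} contains the lower bounds.

\subsection{An example}

Let $m=n=2$ and let the pairs $(u_A,u_B)$ be
\[
\begin{array}{c|cc}
 & 1 & 2\\ \hline
1 & (3,3) & (4,1)\\
2 & (1,4) & (2,2)
\end{array}
\]
If both players use the identity map, the two diagonal cells are deals.
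This pair is a NE when $g$ selects the upper one, and is not when $g$ selects the lower one.
The constant maps $x\equiv 2$ and $y\equiv 2$ form a simple equilibrium,
although both players prefer the upper diagonal cell to its outcome.
So it is not enough to find a deal that is best for Bob on $C_x$ and best for Alice on $D_y$.
The two graphs must also be kept apart everywhere else.

\subsection{Interpretation}

Two dealers with large stocks can hardly be asked to evaluate every possible exchange.
By Theorem~\ref{main}, a mediator can lead them to an equilibrium with $N^{o(1)}$ questions per item,
each of the form ``which of these two exchanges do you prefer?''.
The mediator needs no numerical utilities, never compares the utility of Alice with that of Bob,
and need not know how one of several deals would be selected.

\section{Main properties of rectangles}\label{s-rect}

A {\em rectangle} $R=I\times J$ is given by an interval $I$ of rows and an interval $J$ of columns.
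Its {\em size} is $s(R)=|I|+|J|$.
The strategies in $R$ are the non-decreasing maps $I\to J$ for Alice and $J\to I$ for Bob.
We identify a strategy with its graph.
A set $S\subseteq O$ {\em wins} $R$ if it contains a strategy of Alice in $R$.
One of the two intervals may be empty: every set wins a rectangle without rows,
and no set wins a rectangle without columns.
The tightness theorem of \cite{GK} reads as follows.

\begin{proposition}\label{walk}
Either $S$ wins $R$, or $O\setminus S$ contains a strategy of Bob in $R$, but not both.
The corresponding strategy is found with at most $s(R)$ tests of membership in $S$.
\end{proposition}

\begin{proof}
Start at the top left cell of $R$. Move down from a cell of $S$, and right from any other cell.
If the walk leaves $R$ through the bottom, the cells from which it moved down form a strategy of Alice.
Otherwise the cells from which it moved right form a strategy of Bob.
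The two alternatives exclude each other, because any two strategies of Alice and Bob have a deal.
\end{proof}

We call this procedure a {\em walk}.
We will often {\em glue} a strategy of Alice on the rows up to $i$, with values at most $j$,
to one on the rows after $i$, with values at least $j$. The result is again non-decreasing.

Two symmetries shorten the proofs.
Transposing the table exchanges the players, and rotating it by $180^\circ$ preserves the strategies of both.
An {\em anchored} rectangle has one of two corners marked, the top left or the bottom right.
Inside it we number the rows $1,\dots,\mu$ and the columns $1,\dots,\nu$ starting from the anchor.
In proofs we may assume that the anchor is at the top left.
Unless stated otherwise, a subrectangle is anchored at its own corner of the same kind.

For $1\le k\le s(R)-2$, the {\em $k$-zone} of an anchored rectangle $R$ is the set of its cells $(a,b)$
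with $a+b\le k+1$. The {\em $k$-blocks} of $R$ are
\[
Q_j=\{1,\dots,\min(\mu,k+1-j)\}\times\{1,\dots,\min(\nu,j)\},\qquad j=0,\dots,k+1.
\]
They lie in the $k$-zone and have size at most $k+1$.
A set that wins $Q_j$ also wins $Q_{j+1}$. No set wins $Q_0$, and every set wins $Q_{k+1}$.

Throughout the paper we fix
\begin{equation}\label{param}
r=2^{\lceil\sqrt{\log N\log\log N}\,\rceil},\qquad h=\lceil \log N/\log r\rceil,
\end{equation}
and assume $N$ large enough that $2\le r\le N$.
The letters $c_1,c_2,\dots$ denote absolute constants.
For a function $w:O\to\mathbb R\cup\{\pm\infty\}$, let $\val(R)$ be the maximum,
over the strategies of Alice in $R$, of the least value of $w$ on the strategy.

\begin{proposition}\label{value}
If $s(R)\le r^\ell$ with $\ell\ge1$, then $\val(R)$ can be found in $(c_1\log N)^\ell r^{\ell+1}$ operations,
where comparing two values of $w$ counts as one operation.
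\end{proposition}

\begin{proof}
One walk decides whether $\val(R)\ge t$ for a given $t$, and one decides whether $\val(R)>t$.
For $\ell=1$, sort the at most $r^2$ entries and use binary search.

Let $\ell\ge2$ and $k=r^{\ell-1}-1$. If $s(R)\le k+1$, use the procedure for $\ell-1$.
Otherwise anchor $R$ at the top left, and put $v=\val(R)$ and $v_j=\val(Q_j)$.
Then $v_1\le\dots\le v_{k+1}=+\infty$.
Find the least $j\ge1$ with $v_j\ge v$ by binary search.
Each probe takes one recursive call for $v_j$ and one walk in $R$.
Put $i=k+1-j$.

If $i\ge\mu$, then $Q_j$ has all rows of $R$, and so $v=v_j$.
Otherwise an optimal strategy $x$ in $R$ has $x(i+1)\ge j$.
This is trivial for $j=1$, and for $j>1$ the contrary would give $v_{j-1}\ge v$.
So $x$ restricts to the rectangle $R'=\{i+1,\dots,\mu\}\times\{j,\dots,\nu\}$, and $\val(R')\ge v$.
Gluing optimal strategies in $Q_j$ and $R'$ now shows that
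\[
v=\min(v_j,\val(R')).
\]
Since $s(R')=s(R)-k$, this reduction is repeated at most $r^\ell/k\le2r$ times.
The number $T_\ell$ of operations therefore satisfies
$T_\ell\le O(r\log N)\,(T_{\ell-1}+r^\ell)$ and $T_1=O(r^2\log N)$, which gives the bound.
\end{proof}

\section{Tightness and Nash-solvability}\label{s-tight}

\subsection{Removing outcomes}

Break the ties of $u_A$ and of $u_B$ by a fixed order of the cells.
A simple equilibrium for the refined preferences is one for the original preferences.
So we assume that $u_A$ and $u_B$ are injective.

A {\em state} consists of two thresholds $\alpha,\beta$ and a partition $O=W\cup W_A\cup W_B$ such that
\begin{equation}\label{state}
W=\{o\mid u_A(o)\ge\alpha,\ u_B(o)\ge\beta\},\qquad
u_A<\alpha \text{ on } W_A,\qquad u_B<\beta \text{ on } W_B.
\end{equation}
Initially $\alpha=\beta=-\infty$ and $W=O$.
An {\em $A$-step to} $t\ge\alpha$ moves the cells of $W$ with $u_A<t$ to $W_A$ and sets $\alpha=t$.
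A {\em $B$-step to} $t\ge\beta$ moves the cells of $W$ with $u_B<t$ to $W_B$ and sets $\beta=t$.
Both preserve (\ref{state}).
Every finite threshold will be the utility of a known cell, and is represented by that cell.

The three sets are never written down.
We keep only the {\em history}, the list of successive pairs $(\alpha,\beta)$, omitting steps that change neither threshold.
It has at most $2mn+1$ entries.
The set containing a cell $o$ is determined by the first entry, if any,
with $u_A(o)<\alpha$ or $u_B(o)<\beta$.
So it is found by binary search in time $O(\log N)$, for the current state or any earlier one.

In a given state, each rectangle $R$ defines a monotone Boolean function on the subsets $T\subseteq W$:
\[
f_R(T)=1 \quad\Longleftrightarrow\quad W_B\cup T \text{ wins } R .
\]
Call $R$ {\em open} if $f_R$ is not constant, and call $R$ and $R'$ {\em equivalent} if $f_R=f_{R'}$.
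A step fixes some variables of these functions, to $0$ for an $A$-step and to $1$ for a $B$-step.
Consequently,
\begin{itemize}
\item[(p)] equalities and inequalities between these functions, or with constants, persist after further steps,
and a rectangle that is open was open in all earlier states.
\end{itemize}

A strategy of Alice is {\em admissible} if it avoids $W_A$, and a strategy of Bob is admissible if it avoids $W_B$.
By Proposition~\ref{walk}, $R$ is open exactly when both players have admissible strategies in $R$.
In that case every admissible strategy meets $W$, and we put
\[
v_A(R)=\max_x\ \min_{o\in C_x\cap W}u_A(o),\qquad
v_B(R)=\max_y\ \min_{o\in D_y\cap W}u_B(o),
\]
the maxima being taken over the admissible strategies in $R$.
These two {\em values} depend only on $f_R$. Indeed, $v_A(R)$ is the largest $t$ with
$f_R(\{o\in W\mid u_A(o)\ge t\})=1$, and $v_B(R)$ is the largest $t$ with $f_R(\{o\in W\mid u_B(o)<t\})=0$.
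To compute $v_A(R)$, apply Proposition~\ref{value} with $w=u_A$ on $W$,
$w=+\infty$ on $W_B$, and $w=-\infty$ on $W_A$. For $v_B(R)$, transpose.

A cell $d\in W$ is {\em $A$-critical} for an open rectangle $R$ if $u_A(d)=\alpha$
and every admissible strategy of Alice in $R$ contains $d$.
The following facts are immediate from the definitions and the injectivity of $u_A$.
\begin{itemize}
\item[(v1)] An $A$-step to $t$ leaves $R$ open if and only if $t\le v_A(R)$, and then it does not change $v_A(R)$.
\item[(v2)] We have $v_A(R)\ge\alpha$, with equality if and only if $R$ has an $A$-critical cell.
\end{itemize}
Here and below, every notion and statement for Alice has a transposed version for Bob.

Our aim is a state of the following kind.

\begin{proposition}\label{finish}
If $O$ is open and equivalent to a rectangle with a single cell $z$, then two walks produce a simple equilibrium.
\end{proposition}

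\begin{proof}
The rectangle $\{z\}$ is open, so $z\in W$. Hence $f_O(\{z\})=1$ and $f_O(W\setminus\{z\})=0$.
Proposition~\ref{walk} gives $x$ and $y$ with $C_x\subseteq W_B\cup\{z\}$ and $D_y\subseteq W_A\cup\{z\}$.
They have a deal, which can only be $z$.
By (\ref{state}), $z$ maximizes $u_B$ on $C_x$ and $u_A$ on $D_y$.
\end{proof}

\begin{remark}
Simply alternating the steps to $v_A(O)$ and $v_B(O)$ is too slow.
Let $m=n$, and give both players the utility $i+j-1$ on the staircase of cells $(i,j)$ with $i-j\in\{0,1\}$.
Let $(u_A,u_B)$ be $(0,2n)$ above the staircase and $(2n,0)$ below it.
Each step then removes at most one cell of the staircase,
and about $2n$ values of the whole table are computed.
\end{remark}

\subsection{Blocked pairs}

A {\em pair} $\cR$ consists of two anchored rectangles.
We require that they be either disjoint, or the same rectangle with its two different anchors.
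The pair is open if both members are, and then $v_A(\cR)$ and $v_B(\cR)$
denote the minima of the respective values over the two members.
By (v1), an $A$-step to $v_A(\cR)$ keeps $\cR$ open, and so does a $B$-step to $v_B(\cR)$.

For a cell $d=(a,b)$ of an anchored rectangle $R$, let $R[d]=\{1,\dots,a\}\times\{1,\dots,b\}$
be the rectangle spanned by the anchor and $d$. For an open pair $\cR$ put
\[
S(\cR)=W_B\cup\{o\in W\mid u_B(o)<v_B(\cR)\}.
\]
This is the set into which $W_B$ is turned by the $B$-step to $v_B(\cR)$.
We say that $\cR$ is {\em $A$-blocked at} $(R,d)$, where $R\in\cR$, if
\[
\cR \text{ is open},\qquad d \text{ is $A$-critical for } R,\qquad S(\cR)\text{ does not win } R[d].
\]
A pair is {\em blocked} if it is $A$-blocked or $B$-blocked at some $(R,d)$.

\begin{proposition}\label{cut}
Let $\cR$ be an open pair, and let $d=(a,b)$ be $A$-critical for $R\in\cR$.
\begin{itemize}
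\item[(i)] If the members of $\cR$ are replaced by equivalent rectangles with anchors of the same kinds,
then $d$ stays $A$-critical, and the new pair is $A$-blocked there if and only if the old one is.
\item[(ii)] If $\cR$ is not $A$-blocked at $(R,d)$, then after the $B$-step to $v_B(\cR)$
the rectangle $R$ is equivalent to $\{a+1,\dots,\mu\}\times\{b,\dots,\nu\}$, which has size $s(R)-(a+b-1)$.
\item[(iii)] If $\cR$ is $A$-blocked at $(R,d)$ and consists of one rectangle with its two anchors,
then after the same step $R$ is equivalent to $R[d]$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $S=S(\cR)$, and let $R^+$ be the rectangle in (ii).
Every admissible strategy of Alice in $R$ contains $d$, so it splits into a strategy in $R[d]$ and one in $R^+$.
Conversely, any strategies in these two rectangles can be glued. Thus
\begin{equation}\label{and}
f_R=f_{R[d]}\wedge f_{R^+}.
\end{equation}

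(i) A cell $d\in W$ with $u_A(d)=\alpha$ is $A$-critical exactly when $f_R(W\setminus\{d\})=0$.
The set $S$ is also unchanged by the replacement, since the values are.
Let $E$ be the set of cells of $W\setminus S$ that lie, in the whole table,
weakly above and weakly to the left of $d$.
If an admissible strategy of Alice in $R$ misses $E$, then its part in $R[d]$ lies in $S$.
If $S$ wins $R[d]$, then gluing with an admissible strategy in $R^+$ gives an admissible strategy that misses $E$.
So $S$ wins $R[d]$ if and only if $f_R(W\setminus E)=1$, and this condition is unchanged as well.

(ii) After the step $W_B=S$ wins $R[d]$. So $f_{R[d]}\equiv1$, and (\ref{and}) gives $f_R=f_{R^+}$.

(iii) Here $v_B(\cR)=v_B(R)$, so after the step $R$ has a $B$-critical cell $d'$.
By Proposition~\ref{walk}, $f_R(\{d'\})=1$, and both factors in (\ref{and}) equal $1$ at $\{d'\}$.
Since $W_B=S$ does not win $R[d]$, the cell $d'$ lies in $R[d]$, and hence not in $R^+$.
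Therefore $f_{R^+}\equiv1$ and $f_R=f_{R[d]}$.
\end{proof}

\subsection{Comparing a rectangle with its blocks}

Let $R$ be open and anchored, with $k$-blocks $Q_0,\dots,Q_{k+1}$.
Write $f=f_R$ and $f_j=f_{Q_j}$, so that $0\equiv f_0\le f_1\le\dots\le f_{k+1}\equiv1$.
An index $j$ is called
\[
\text{\em low}\ \text{ if }\ f_j\equiv0\ \text{ or }\ f_{j+1}\le f;\qquad\qquad
\text{\em high}\ \text{ if }\ f_j\equiv1\ \text{ or }\ f\le f_{j-1}.
\]
The first notion is used for $j\le k$ and the second for $j\ge1$.
In particular, $0$ is low and $k+1$ is high. By (p), both properties survive further steps.

\begin{proposition}\label{search}
\leavevmode
\begin{itemize}
\item[(i)] If $Q_j$ is not open, then $j$ is low or high.
\item[(ii)] Let $Q_j$ be open, and let $d$ lie in the $k$-zone of $R$.
If $d$ is $A$-critical for $R$ but not for $Q_j$, then $j$ is high.
If $d$ is $B$-critical for $R$ but not for $Q_j$, then $j$ is low.
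\item[(iii)] If $j$ is low and $j+1$ is high, then one walk finds a subrectangle equivalent to $R$
whose size is either $s(R)-k$ or at most $k+1$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) holds by definition. Put $i=k+1-j$.

(ii) Let $d=(a,b)$ be $A$-critical for $R$ but not for $Q_j$.
Alice has an admissible strategy $x'$ in $Q_j$ that avoids $d$.
It cannot be a strategy in $R$, so $i<\mu$.
Let $x$ be any admissible strategy of Alice in $R$. We claim that $x(i+1)\le j-1$.
If $a>i$, then
\[
x(i+1)\le x(a)=b\le k+1-a\le j-1.
\]
If $a\le i$ and $x(i+1)\ge j$, glue $x'$ to the part of $x$ after row $i$.
This gives an admissible strategy in $R$ that avoids $d$, which is impossible.
So the claim holds, and $x$ restricts to a strategy in $Q_{j-1}$. Hence $f\le f_{j-1}$.

For a $B$-critical cell, the transposed argument shows that every admissible strategy of Bob in $R$
restricts to a strategy in $Q_{j+1}$. By Proposition~\ref{walk}, $f(T)=0$ then implies $f_{j+1}(T)=0$.

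(iii) One walk tells whether $f_j\equiv0$. Suppose first that it is not.
Then $f_{j+1}\le f$. As $R$ is open, $f_{j+1}\not\equiv1$, and so $f\le f_j$.
Thus $f=f_j$, and we take $Q_j$.

Now suppose that $f_j\equiv0$. As $R$ is open, $f\le f_j$ fails, and so $f_{j+1}\equiv1$.
Thus $W_B$ wins $Q_{j+1}$. It does not win $R$, so $i\le\mu$.
Since $f_j\equiv0$, every admissible strategy $x$ of Alice in $R$ has $x(i)\ge j+1$, and so restricts to
\[
R'=\{i,\dots,\mu\}\times\{j+1,\dots,\nu\}.
\]
Conversely, every strategy in $R'$ can be glued to a strategy in $Q_{j+1}$ contained in $W_B$.
So $R'$ is equivalent to $R$, and its size is $s(R)-(i-1)-j=s(R)-k$.
\end{proof}

\section{The algorithm}\label{s-alg}

\subsection{Using the advice of a smaller pair}

We first show what can be learned about a pair from steps that were chosen for a pair of its corner rectangles.

\begin{proposition}\label{round}
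Let $\cR$ be an open pair. For each member $R$, let $Q(R)$ be a subrectangle with the same anchor,
and let these two subrectangles be disjoint. Denote their pair by $\cQ$.
Suppose that some steps are appended to the history, after which $\cQ$ is blocked at a known place.
By deleting some of the last appended steps and making at most one new step,
we can reach a state in which $\cR$ is open and one of the following holds:
\begin{itemize}
\item[(a)] a member of $\cQ$ is not open;
\item[(b)] $\cQ$ is open and, for one of the players, a known cell is critical for a member of $\cR$
but for no member of $\cQ$;
\item[(c)] $\cR$ is blocked at a known $(R,d)$ with $d\in Q(R)$.
\end{itemize}
This takes $O(\log N)$ walks and $O(1)$ computations of values in members of $\cR$ and $\cQ$.
\end{proposition}

\begin{proof}
Suppose first that $\cR$ is not open after the appended steps.
By (p), binary search finds the first step after which it is not open.
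By symmetry, let this be an $A$-step to $t$.
Delete it and all later steps. By (v1), now $v_A(\cR)<t$.
Make the $A$-step to $v_A(\cR)$.
The pair $\cR$ stays open and, by (v2), one of its members has an $A$-critical cell $d$.
A further $A$-step to $t$ would restore the first deleted state.
In that state $d\in W_A$, and $\cQ$ is open by (p).
Hence $\cQ$ is open now, and Alice has an admissible strategy avoiding $d$ in each of its members.
This is (b).

Suppose next that $\cR$ is open after the appended steps.
By symmetry, let $\cQ$ be $A$-blocked at $(Q,d)$, where $Q=Q(R)$. Then $v_A(\cQ)=\alpha=u_A(d)$.
If $v_A(\cR)>v_A(\cQ)$, the $A$-step to $v_A(\cR)$ gives (a).
If $v_B(\cR)>v_B(\cQ)$, the $B$-step to $v_B(\cR)$ gives (a).

In the remaining case $v_A(\cR)=\alpha$, so a member of $\cR$ has an $A$-critical cell.
This cell is $d$, because $u_A$ is injective.
The members of $\cR$ are disjoint or coincide as rectangles, so $d$ is $A$-critical for $R$.
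Moreover, $v_B(\cR)\le v_B(\cQ)$ gives $S(\cR)\subseteq S(\cQ)$, while $R[d]=Q[d]$.
Hence $S(\cR)$ does not win $R[d]$. This is (c).
\end{proof}

\subsection{Blocking a pair}

\begin{proposition}\label{block}
Let $\ell\ge1$, and let an open pair of disjoint rectangles of size at most $r^\ell$ be given in an arbitrary state.
In time $(c_2\,r\log N)^{\ell+2}$ we can append steps to the history so that the pair becomes blocked,
and find the place where it is blocked.
\end{proposition}

\begin{proof}
We maintain an open pair $\cR$ whose members are subrectangles of the given ones and are equivalent to them.
By Proposition~\ref{cut}(i), it suffices to make $\cR$ blocked.

For $\ell=1$, make the $A$-step to $v_A(\cR)$. Some member $R$ now has an $A$-critical cell $d$.
If $\cR$ is $A$-blocked at $(R,d)$, stop.
Otherwise replace $R$ by a smaller rectangle, using Proposition~\ref{cut}(ii), and repeat.
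There are at most $2r$ repetitions.

Let $\ell\ge2$ and $k=r^{\ell-1}-1$.
Call a member {\em small} if its size is at most $k+1$, and {\em large} otherwise.
For each large member we keep a low index $p$ and a high index $q>p$ for its $k$-blocks,
starting with $p=0$ and $q=k+1$.
As soon as $q=p+1$, the member is replaced according to Proposition~\ref{search}(iii).
After any replacement, the indices of that member are reset.

The work is done in rounds.
For a small member put $Q(R)=R$. For a large one put $Q(R)=Q_j$, where $j=\lfloor(p+q)/2\rfloor$.
If the resulting pair $\cQ$ is not open, we are already in case (a) below.
Otherwise make $\cQ$ blocked by the procedure for $\ell-1$, and apply Proposition~\ref{round}.
Only steps made in this round can be deleted, so all equivalences and all low and high indices
obtained earlier remain valid. There are three cases.

\begin{itemize}
\item[(a)] Some $Q(R)$ is not open. Since $R$ is open, it is large.
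By Proposition~\ref{search}(i), its index $j$ can replace $p$ or $q$.

\item[(b)] A cell $d=(a,b)$ is critical for some $R$ but not for $Q(R)$. Again $R$ is large.
If $d$ lies in the $k$-zone of $R$, then $j$ can replace $p$ or $q$ by Proposition~\ref{search}(ii).
Otherwise $a+b-1>k$. If $\cR$ is blocked at $(R,d)$, stop.
If it is not, Proposition~\ref{cut}(ii), or its transpose, replaces $R$
by a rectangle of size less than $s(R)-k$.

\item[(c)] The pair $\cR$ is blocked, and we stop.
\end{itemize}

Each replacement makes a member small or decreases its size by at least $k$.
So each member is replaced at most $r^\ell/k+1\le2r+1$ times.
Between two replacements its interval $[p,q]$ is halved $O(\log N)$ times.
Every round but the last halves an interval or replaces a member, and hence there are $O(r\log N)$ rounds.

Apart from the recursive call, a round needs $O(\log N)$ walks and $O(1)$ values.
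Locating a cell in the partition costs $O(\log N)$.
By Proposition~\ref{value}, the running time $P_\ell$ therefore satisfies
\[
P_\ell\le O(r\log N)\,\bigl(P_{\ell-1}+(c_1r\log N)^{\ell+1}\bigr),\qquad P_1=O(r^3\log^2N).
\]
The bound follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We maintain an open rectangle $R$ equivalent to $O$, starting with $R=O$ in the initial state.
While $s=s(R)\ge3$, we perform the following {\em phase}.

Let $\cR$ consist of $R$ with its two anchors.
Use the parameter $k_2=\lfloor s/2\rfloor$ at the bottom right anchor and $k_1=s-1-k_2$ at the top left one.
Then $1\le k_1\le k_2\le s-2$.
A cell whose coordinates sum to $\sigma$ from one anchor has the sum $s+2-\sigma$ from the other.
Hence the two zones partition $R$. In particular, blocks at different anchors are disjoint.

For each anchor keep a low index $p$ and a high index $q$, starting with $0$ and $k_1+1$ or $k_2+1$, respectively.
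In a round, let $\cQ$ consist of the two blocks with the middle indices $\lfloor(p+q)/2\rfloor$.
If $\cQ$ is not open, we are in case (a).
Otherwise make it blocked by Proposition~\ref{block} with $\ell=h$, and apply Proposition~\ref{round}.

In case (a), one of the two intervals is halved by Proposition~\ref{search}(i).
In case (b), the critical cell lies in one of the two zones,
and the interval at that anchor is halved by Proposition~\ref{search}(ii).
If this leads to $q=p+1$, the phase ends by replacing $R$ according to Proposition~\ref{search}(iii).
In case (c), the phase ends by replacing $R$ with $R[d]$, according to Proposition~\ref{cut}(iii) or its transpose.
Note that $R[d]$ is contained in a block.

Thus a phase has $O(\log N)$ rounds. It yields an open rectangle equivalent to $O$ of size at most
\[
\max(k_2+1,\ s-k_1)=\lfloor s/2\rfloor+1 .
\]
So $s-2$ is at least halved, and after $O(\log N)$ phases $R$ is a single cell.
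Proposition~\ref{finish} then gives a simple equilibrium.

Since $r^h\le rN$, the total time is
\[
O(\log^2N)\,(c_2\,r\log N)^{h+2}\le N\,r^3\,(c_3\log N)^{h+4}.
\]
By (\ref{param}), both $\log r$ and $(h+4)\log\log N$ are $O(\sqrt{\log N\log\log N})$.
This proves the theorem. \qed

\section{The exponent is optimal, and related problems need almost the whole table}\label{s-low}

The bounds of this section hold even if inspecting a cell reveals both of its numerical utilities.

\begin{proposition}\label{lower}
For every $g\in G$, a deterministic algorithm that finds a NE of $(g,u)$ for all zero-sum $u$
inspects at least $\max(m,n)-1$ cells in the worst case.
\end{proposition}

\begin{proof}
By symmetry let $n\ge m$. Let $u_A=-u_B$ equal $1$ in one column $j^*$ and $0$ elsewhere.
Alice secures $1$ by playing $x\equiv j^*$.
If $x(i)\ne j^*$ for some $i$, Bob holds her to $0$ by playing $y\equiv i$.
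So $x\equiv j^*$ in every NE, and the algorithm has to identify $j^*$.
After inspecting at most $n-2$ cells and seeing only zeros, it cannot do so.
\end{proof}

For injective $u_A$, a strategy $x$ is {\em lexicographically safe} \cite{GN1} if, for every $x'\ne x$,
the cell of the symmetric difference of $C_x$ and $C_{x'}$ that is worst for Alice belongs to $C_{x'}$.
The equilibria built from such strategies cannot be found as fast as those of Theorem~\ref{main}.

\begin{proposition}
A deterministic algorithm that finds the lexicographically safe strategy of Alice
inspects at least $m(n-1)$ cells in the worst case.
\end{proposition}

\begin{proof}
Suppose that every cell of a row is worse for Alice than every cell of the next row.
Then her lexicographically safe strategy takes, row after row, the best cell allowed by monotonicity.
For $u_A(i,j)=(n+1)i-j$ this gives $x\equiv1$.
Raising any one entry $u_A(i,j)$ with $j>1$ to $(n+1)i$ gives $x(i)=j$ instead.
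So all these entries must be inspected.
\end{proof}

The game also makes sense when $A$ and $B$ are partially ordered.
The pairs of finite posets for which it is tight were determined by Herzog, Qureshi, and Shikama \cite{HQS},
in the language of Alexander duality. They include all pairs of trees with the roots at the bottom.
Theorem~\ref{main} does not extend to these.

\begin{proposition}
Let $m,n\ge2$, and let each of $A$ and $B$ consist of a least element and pairwise incomparable leaves.
For every selection of deals, a deterministic algorithm that finds a NE for all zero-sum utilities
inspects at least $(m-1)(n-1)-1$ cells in the worst case.
\end{proposition}

\begin{proof}
Deals exist because $A$ has a least element.
Let $u_A=1$ in the row of that element, and $u_A=-1$ in the rest of the column of the least element of $B$.
Let the remaining $(m-1)(n-1)$ entries be $\pm1$.
If every row contains $+1$, Alice secures $+1$ by mapping the least element to the least element
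and choosing such an entry in each other row. Otherwise Bob wins by a constant map.

An adversary answers $-1$ for each of the remaining entries,
except for the last one inspected in its row, where the answer is $+1$.
The winner is then undetermined until all these entries have been inspected.
Given a NE, one more inspection reveals the winner.
\end{proof}

We do not know whether the factor $N^{o(1)}$ in Theorem~\ref{main} can be replaced by a power of $\log N$,
even in the zero-sum case.

\end{document}
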